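# Quadratic Surrogates Do Not Miss Active Directions of Convex Functions and Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex black-box functions of $P$ Gaussian parameters, observed with noise and without gradients. Methods such as FAASTARS learn an active subspace from a quadratic surrogate, and their analysis assumes that this subspace is accurate. We prove that convexity alone gives a guarantee, with no smoothness, no spectral gap and no dependence on $P$. The surrogate's subspace competes with the best subspace of any smaller dimension, at a rate we show to be sharp. It can be learned from a number of noisy evaluations linear in $P$. We then treat pass/fail outputs. A convex set whose surrogate has curvature $\tau$ and no slope along a subspace is within $O(\tau^{1/3}\log^{2/3}(1/\tau))$ of a set that ignores that subspace. This proves a conjecture of De, Nadimpalli and Servedio, with the optimal exponent $1/3$. The main step is a dimension-free stability theorem for the Gaussian Brunn–Minkowski inequality.

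## 1. Introduction

This paper asks whether a quadratic fit can be trusted to find the important parameters of a function that is far from quadratic.

Let $\gamma$ be the standard Gaussian measure on the parameter space $\mathbb R^P$, and let $X,X'$ be independent draws from it. We consider $f\in L^2(\gamma)$ with standard deviation $\sigma_f$. For a subspace $\mathcal A$, write $\Pi_{\mathcal A}$ for the orthogonal projection and $\mathbb E_{\mathcal A}f=\mathbb E[f(X)\mid\Pi_{\mathcal A}X]$. We measure dimension reduction by

$$\operatorname{err}(\mathcal A)=\inf_g\mathbb E|f(X)-g(\Pi_{\mathcal A}X)|,\qquad \operatorname{opt}_j=\min_{\dim\mathcal A=j}\|f-\mathbb E_{\mathcal A}f\|_2 .$$

The letters $c,C$ denote positive absolute constants.

### 1.1 Active subspaces learned from a surrogate

The active subspace (AS) of $f$ is spanned by the leading eigenvectors of $W=\mathbb E\nabla f\nabla f^\top$. Its mean squared error is at most the sum of the neglected eigenvalues [5]. Without gradients, one fits a surrogate and uses the surrogate's AS instead [11, 12].

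The least-squares quadratic surrogate is $F(x)=\text{const}+\langle b,x\rangle+\frac12x^\top Hx$, where

$$b=\mathbb E[Xf(X)],\qquad H=\mathbb E[(XX^\top-I)f(X)].$$

Its sensitivity matrix is $\tilde W=bb^\top+H^2$. For smooth $f$ we have $H=\mathbb E\nabla^2f$, and for convex $f$ the eigenvalues of $H$ satisfy $\lambda_1\ge\lambda_2\ge\dots\ge0$. Put $\lambda_{P+1}=0$. Let $\tilde{\mathcal A}_J$ be the span of $b$ and the $J$ leading eigenvectors of $H$.

A surrogate can miss everything: for $f=x_1(x_2^2-1)$ it vanishes. Hall and Carey [12] work with convex objectives, but their analysis of FAASTARS takes the accuracy of the learned subspace as a hypothesis. They name poor surrogates as the obstacle to convergence.

### 1.2 Earlier guarantees

The eigenvectors of $H$ are Li's principal Hessian directions [14]. Recovery results such as [4, 10] concern functions that depend on exactly $j$ directions. Vempala [17] showed that second moments find the relevant subspace of a convex set with this property. The authors of [8] allow arbitrary targets, but use correlated queries and compare with a class of regular ridge functions. Here the samples are independent and the competitor is unrestricted.

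For symmetric convex sets, De, Nadimpalli and Servedio define the influence of a unit vector $v$ as

$$\operatorname{Inf}_v[K]=2^{-1/2}\,\mathbb E\big[1_K(X)(1-\langle v,X\rangle^2)\big].$$

They conjecture that a direction of small influence is almost irrelevant, uniformly in the dimension [7, Conjecture 2]. They note that natural approaches lead to open stability questions for the Ehrhard–Borell inequality. Analogues in Wasserstein distance are due to Courtade and Fathi [6] and to Eldan and Mikulincer [7, Appendix B]. That distance does not control the measure of a symmetric difference uniformly in the dimension.

∗ ∗ ∗

Section 2 states the theorems and the algorithm. Section 3 shows by examples that the rates are sharp, and Section 4 discusses limitations. The proofs are in the Technical Report.

## 2. Methods

### 2.1 Convex objectives

**Theorem 1.** *Let $f\in L^2(\gamma)$ be convex. For every subspace $U$,*

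$$\mathbb E|f-\mathbb E_{U^\perp}f|\le\sqrt{\pi/2}\,|\Pi_Ub|+2^{3/4}\pi\sqrt{\sigma_f\operatorname{tr}(\Pi_UH)}.$$

*In particular, $\operatorname{err}(\tilde{\mathcal A}_J)\le6\big(\sigma_f\sum_{i>J}\lambda_i\big)^{1/2}$.*

**Remark.** If $\nabla f$ is $L_1$-Lipschitz, the Poincaré inequality gives $W\preceq bb^\top+L_1H$, and hence a similar bound with $L_1$ in place of $\sigma_f$. Theorem 1 needs no such constant.

The sum of neglected eigenvalues may be large even when a good subspace exists. The surrogate still finds one.

**Theorem 2.** *Let $f\in L^2(\gamma)$ be convex and $1\le j\le J\le P$. Then $\tilde{\mathcal A}_J$ contains a subspace $\mathcal A'$ of dimension at most $j$ with*

$$\operatorname{err}(\mathcal A')\le\operatorname{opt}_j+2\pi\,\frac{\sqrt{j\,\sigma_f\operatorname{opt}_j}}{(J+1-j)^{1/4}}.\tag{1}$$

Thus $J=j+O(j^2/\varepsilon^2)$ directions give error at most $2\operatorname{opt}_j+\varepsilon\sigma_f$. The AS computed from exact gradients has no such guarantee (Example 2).

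There is also a pointwise statement for the smoothed objective $\bar f(x)=\mathbb Ef(x+X)$.

**Corollary 3.** *Let $f\in L^2(\gamma)$ be convex. For $|x|\le R$,*

$$|\bar f(x)-\bar f(\Pi_{\tilde{\mathcal A}_J}x)|\le6Re^{4R^2}\sqrt{\sigma_f\lambda_{J+1}}\le8Re^{4R^2}\sigma_fJ^{-1/4}.$$

This bounds the loss from minimizing $\bar f$ over a trust region in the active variables only.

### 2.2 Learning from noisy evaluations

Suppose that each call returns an independent unbiased estimate $\hat f(x)$ of $f(x)$, and that $\operatorname{Var}\hat f(X)\le\hat\sigma^2$. This covers additive and multiplicative noise.

**Algorithm 1.** *Input:* $J$, $\hat\sigma$, and an integer $n\ge8$.

1. Draw $X_i,X_i'\sim\gamma$ independently for $i\le nP$.
2. Let $Y_i$ be $\hat f(X_i)-\hat f(X_i')$ clipped to $[-\hat\sigma\sqrt{2n},\hat\sigma\sqrt{2n}]$.
3. Let $\hat b$ and $\hat H$ be the averages of $Y_iX_i$ and $Y_i(X_iX_i^\top-I)$.

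*Output:* the span of $\hat b$ and the $J$ leading eigenvectors of $\hat H$.

**Theorem 4.** *With probability at least $1-e^{-P}$, Theorem 2 holds for the output of Algorithm 1 after adding $2\Delta+8\sqrt{j\sigma_f\Delta}$ to the right side of (1). Here $\Delta=C\hat\sigma\log n/\sqrt n$.*

The added error is at most $\varepsilon\sigma_f$ after $Pj^2\hat\sigma^2/(\sigma_f^2\varepsilon^4)$ evaluations, up to logarithms that do not involve $P$. The quadratic burn-in of [12] uses $(P+1)(P+2)/2$ evaluations.

### 2.3 Pass/fail outputs

Now suppose we only see whether a quasiconvex objective meets a target. The output is $1_K$ for a convex set $K$. Let $b,H$ be the surrogate coefficients of $1_K$, and put

$$\vartheta(\tau)=\tau^{1/3}\log^{2/3}(e+1/\tau),\qquad\vartheta(0)=0.$$

**Theorem 5.** *Let $K$ be convex with $\gamma(K)>0$, let $U$ be a subspace, and put*

$$\tau=|\Pi_Ub|^2/\gamma(K)-\operatorname{tr}(\Pi_UH).$$

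*Then $\tau\ge0$, and there is a convex set $L$, invariant under translations by $U$, with*

$$\gamma(K\triangle L)\le2|\Pi_Ub|+C\vartheta(\tau).$$

*If $K$ is symmetric, so is $L$.*

For symmetric $K$ and $U=\mathbb Rv$, we have $b=0$ and $\tau=\sqrt2\operatorname{Inf}_v[K]$. So Theorem 5 proves Conjecture 2 of [7]. It rests on the following stability theorem.

**Theorem 6.** *Let $K,K'$ be convex with $0<\gamma(K')\le\gamma(K)$, and put*

$$D=\gamma(K')\log\frac{\gamma(\frac12(K+K'))}{\sqrt{\gamma(K)\gamma(K')}}.$$

*For every $\eta\in(0,\frac12]$,*

$$\gamma(K'\setminus K)\le C\eta\log(1/\eta)+8D/\eta^2.\tag{2}$$

*In particular, if $\gamma(K)=\gamma(K')$ and $\gamma(\frac12(K+K'))\le\gamma(K)+\delta$, then $\gamma(K\triangle K')\le C\vartheta(\delta)$.*

**Remark.** The last statement is dimension-free stability of Ehrhard's inequality at the midpoint, for convex sets of equal measure.

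## 3. Results

**Example 1. (Theorems 1 and 2 are sharp.)** Let $m\ge3$ and $0<\varepsilon^2\le\frac12$. Choose $t\ge1$ with $2\varphi(t)/t=1/m$, where $\varphi$ is the normal density. Put $\xi_a=t(|y_a|-t)$ and

$$f_0(y,z)=\sum_{a=1}^m\big[(\xi_a+\varepsilon z_a)_+-\beta z_a\big],\qquad\beta=\varepsilon\,\mathbb P(\xi_1+\varepsilon z_1>0).$$

This function is convex, with $b=0$ and $H$ diagonal. The density of $\xi_a$ is $m^{-1}e^{-s-s^2/2t^2}$ for $s>-t^2$. So the density of $\xi_a+\varepsilon z_a$ is at most $1.3e^{-s}/m$, which gives

$$\operatorname{Var}f_0\le2.6,\qquad H_{z_az_a}\le1.3\varepsilon^2/m,\qquad\beta\le\varepsilon/2 .$$

The difference $f_0(y,z)-f_0(y,-z)$ is a sum of independent symmetric terms $D_a$. We have $|D_a|\ge\varepsilon/2$ when $\xi_a\in[1,2]$ and $|z_a|\in[\frac12,1]$, an event of probability at least $c/m$. Hence every $g$ that ignores $z$ satisfies

$$2\,\mathbb E|f_0-g|\ge\mathbb E\Big|\sum_aD_a\Big|\ge\mathbb E\max_a|D_a|\ge c\varepsilon .$$

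This matches Theorem 1 with $U$ the $z$-space.

Now let $j=2m$, $J\ge2j$ and $0<v\le\min\{1,\sqrt J/m\}$. Take $\varepsilon^2=vm/(2\sqrt J)$ and

$$f=f_0+\frac v{\sqrt{2J}}\sum_{i\le J}w_i^2 .$$

Then $\sigma_f\le2$ and $\operatorname{opt}_j\le v$. Each $w_i$ has eigenvalue $v\sqrt{2/J}>H_{z_az_a}$, so $\tilde{\mathcal A}_J$ ignores $z$. Its error is therefore at least $c\sqrt{jv}\,J^{-1/4}$, which matches the second term of (1).

**Example 2. (Exact gradients can do worse.)** Let $f=x_0^2+M\sum_{i=1}^J(x_i-t)_+$, where $p=\mathbb P(X_1>t)$ and $M^2p=5$. The eigenvalue of $W$ along $x_0$ is $4$, and the others are at least $5(1-p)$. For large $t$, the $J$-dimensional AS omits $x_0$ and has error at least $c$. However, $\operatorname{opt}_1^2\le10J/t^2$. So $\operatorname{err}(\tilde{\mathcal A}_1)\to0$ as $t\to\infty$, by Theorem 2.

**Example 3. (The exponent $1/3$ is optimal.)** Let $K=\{(y,z):|y-\mu z|\le\mu\}$ with $0<\mu\le1$, and let $U$ be the $z$-axis. With $r=\mu/\sqrt{1+\mu^2}$, we have $b=0$ and $\tau=2r^3\varphi(r)\le\mu^3$. For $|y|\le\mu$, the fiber of $K$ over $y$ has measure between $0.47$ and $0.69$. So every $U$-invariant set $L$ has $\gamma(K\triangle L)\ge c\mu$.

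For Theorem 6, the intervals $[0,\mu]$ and $[-\mu,0]$ have $\delta\asymp\mu^3$ and symmetric difference of order $\mu$.

## 4. Conclusion and Discussion

For convex objectives, the quality of the surrogate's subspace can be proved rather than assumed. Table 1 collects the bounds for discarding a subspace $U$, up to constants.

**Table 1.** Error from discarding $U$. In the last two rows, $U\perp b$.

| Output | Information used | Error bound |
|---|---|---|
| Any smooth $f$ [5] | Exact gradients | $\sqrt{\operatorname{tr}\Pi_UW}$ in $L^2$ |
| Convex $f$ (Theorem 1) | Quadratic fit | $\sqrt{\sigma_f\operatorname{tr}\Pi_UH}$ in $L^1$ |
| Convex set (Theorem 5) | Quadratic fit | $\vartheta(-\operatorname{tr}\Pi_UH)$ in $L^1$ |

These bounds bear on the eigenvalue threshold. The usual rule sums the neglected eigenvalues of $\tilde W$, which are the $\lambda_i^2$ when $b=0$. For $f_0$ in Example 1, their sum over the $z$-space tends to zero as $m\to\infty$, while the error stays above $c\varepsilon$. The sum of the $\lambda_i$ themselves is a valid certificate.

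The results have three limitations.

- The samples are independent Gaussians. We prove nothing about reusing optimization iterates.
- Except in Corollary 3, the errors are mean absolute errors. Theorem 1 fails in $L^2$: after scaling to unit variance, $(x_1-t)_+$ has $b,H\to0$ as $t\to\infty$.
- We do not know whether the logarithm in $\vartheta$ is needed.

# Technical Report

We first list the published facts we use. We then treat convex objectives and noisy evaluations. The last two parts treat convex sets and are independent of the results on objectives.

## T.1 Preliminaries

**(F1)** Marginals of log-concave functions are log-concave [16].

**(F2)** For integrable, locally Lipschitz $g$, we have $\mathbb E|g-\mathbb Eg|\le\sqrt{\pi/2}\,\mathbb E|\nabla g|$ under $\gamma$ [15].

**(F3)** A probability measure $\mu$ with log-concave density relative to $\gamma$ is the image of $\gamma$ under the gradient $T$ of a convex function, with $0\preceq\nabla T\preceq I$ [3]. The change of variables formula gives, almost everywhere,

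$$\frac{d\mu}{d\gamma}(T(z))\,\det\nabla T(z)=e^{(|T(z)|^2-|z|^2)/2}.$$

Let $(X_t)_{0\le t\le1}$ be a standard Brownian motion under $\mathbb Q$, with filtration $\mathcal F_t$. For convex $K$ with $\gamma(K)>0$ and $t<1$, put

$$u_t^K(x)=\gamma\{z:x+\sqrt{1-t}\,z\in K\}.$$

This function is positive and smooth, and it is log-concave by (F1). An *$\eta$-shift* is a process $h_t=\int_0^t\dot h$, with $\dot h$ progressively measurable and $\int_0^1|\dot h|^2\le\eta^2$ on every path.

**(F4)** (Girsanov's theorem and Pinsker's inequality.) Let $h$ be an $\eta$-shift, $s$ a stopping time and $\theta\in\mathbb R$. Given $\mathcal F_s$, the paths $(X_t+\theta(h_t-h_s))_{t\ge s}$ and $(X_t)_{t\ge s}$ have laws within $|\theta|\eta/2$ in total variation.

**(F5)** (Föllmer's drift; see [13].) Under $\mathbb Q(\cdot\mid X_1\in K)$, the process $B_t=X_t-\int_0^t\nabla\log u_s^K(X_s)\,ds$ is a Brownian motion, and

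$$\mathbb E\int_0^1|\nabla\log u_t^K(X_t)|^2dt=2\log\frac1{\gamma(K)}.$$

For any Brownian motion $B$ and adapted drift $a$, the law of $B_1+\int_0^1a$ has relative entropy at most $\frac12\mathbb E\int_0^1|a|^2$ with respect to $\gamma$.

## T.2 Convex objectives

The next lemma differentiates (F1) twice, in the spirit of the Brascamp–Lieb variance inequality [2]. Using two copies of $f$ removes the first-order term and allows an arbitrary weight.

**Lemma 7.** *Let $f\in L^2(\gamma)$ be convex, and let $\omega$ be a bounded continuous probability density on $\mathbb R$. For every vector $u$,*

$$\mathbb E\Big[\omega\big(f(X)+f(X')\big)\big(\partial_uf(X)-\partial_uf(X')\big)^2\Big]\le2u^\top Hu .$$

*Proof:* First let $f$ be smooth with bounded first and second derivatives. Put $G_t=f(X+tu)+f(X'-tu)$.

For each $r$, the function $t\mapsto\mathbb P(G_t\le r)$ is log-concave by (F1). Exchanging $X$ and $X'$ shows that it is even, so it is largest at $t=0$. Hence $\mathbb E\Psi(G_t)\ge\mathbb E\Psi(G_0)$ for every nondecreasing Lipschitz $\Psi$.

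Take $\Psi'(r)=\int_r^\infty\omega\in[0,1]$. The second derivative of $\mathbb E\Psi(G_t)$ at its minimum is nonnegative, so

$$\mathbb E\,\omega(G_0)\dot G_0^2\le\mathbb E\,\Psi'(G_0)\ddot G_0\le\mathbb E\ddot G_0=2u^\top Hu .$$

A general $f$ is a limit, locally uniformly and in $L^2(\gamma)$, of mollified maxima of finitely many affine minorants. The matrices $H$ converge, and by convexity the gradients converge almost everywhere. Fatou's lemma finishes the proof. ∎

*Proof of Theorem 1:* Assume $\mathbb Ef=0$ and $a:=\sqrt2\sigma_f>0$. Take $\omega(r)=a/(\pi(a^2+r^2))$, so that $\mathbb E[1/\omega(G_0)]=2\pi a$. Sum Lemma 7 over an orthonormal basis of $U$ and apply Cauchy–Schwarz:

$$\mathbb E\big|\Pi_U(\nabla f(X)-\nabla f(X'))\big|\le\big(4\sqrt2\,\pi\,\sigma_f\operatorname{tr}\Pi_UH\big)^{1/2}.$$

The case $U=\mathbb R^P$ shows that $\nabla f$ is integrable, so $\mathbb E\nabla f=b$. By Jensen's inequality, the same bound holds for $\mathbb E|\Pi_U(\nabla f-b)|$. Now apply (F2) in the variables of $U$, with the other variables fixed. ∎

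*Proof of Theorem 2:* Let $\mathcal A$ attain $\operatorname{opt}_j$. The quadratic surrogate of $f-\mathbb E_{\mathcal A}f$ has Hessian $H-\Pi_{\mathcal A}H\Pi_{\mathcal A}$. The Eckart–Young theorem and Bessel's inequality give

$$(J+1-j)\lambda_{J+1}^2\le\sum_{i>j}\lambda_i^2\le\|H-\Pi_{\mathcal A}H\Pi_{\mathcal A}\|_F^2\le2\operatorname{opt}_j^2.\tag{3}$$

Let $\mathcal A'$ and $U$ be the projections of $\mathcal A$ onto $\tilde{\mathcal A}_J$ and onto its orthogonal complement. Both have dimension at most $j$, and $\mathcal V=\mathcal A'\oplus U$ contains $\mathcal A$. Since $\mathbb E_{\mathcal A'}=\mathbb E_{\mathcal V}\mathbb E_{U^\perp}$,

$$\|f-\mathbb E_{\mathcal A'}f\|_1\le\|f-\mathbb E_{\mathcal V}f\|_2+\|\mathbb E_{\mathcal V}(f-\mathbb E_{U^\perp}f)\|_1\le\operatorname{opt}_j+\|f-\mathbb E_{U^\perp}f\|_1 .$$

Here $\Pi_Ub=0$ and $\operatorname{tr}\Pi_UH\le j\lambda_{J+1}$. Theorem 1 and (3) give (1). ∎

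*Proof of Corollary 3:* Keep the normalization $\mathbb Ef=0$ and $a=\sqrt2\sigma_f$. Let $u\perp\tilde{\mathcal A}_J$ be a unit vector, let $|x|\le R$, and put $\rho=e^{\langle x,X\rangle-|x|^2/2}$. Since $\langle b,u\rangle=0$,

$$\partial_u\bar f(x)=\mathbb E\big[\rho\,(\partial_uf(X)-\partial_uf(X'))\big].$$

Take $\omega(r)=(4a)^{-1}(1+|r|/a)^{-3/2}$. By Hölder's inequality,

$$\mathbb E[\rho^2/\omega(G_0)]\le4a\,(\mathbb E\rho^8)^{1/4}\,\big\|1+|G_0|/a\big\|_2^{3/2}\le16\sigma_fe^{7R^2}.$$

Lemma 7 and Cauchy–Schwarz give $|\partial_u\bar f(x)|^2\le32e^{7R^2}\sigma_f\lambda_{J+1}$. Integrate along the segment from $\Pi_{\tilde{\mathcal A}_J}x$ to $x$, which lies in the ball. The last inequality follows from $J\lambda_{J+1}^2\le\|H\|_F^2\le2\sigma_f^2$. ∎

## T.3 Noisy evaluations

*Proof of Theorem 4:* Let $Y^0$ be an unclipped difference and $Y$ its clipped value. Put $v=\sqrt2\hat\sigma$, $\ell=v\sqrt n$, $q=\log n\ge2$ and $q'=q/(q-1)$. Then $\mathbb E(Y^0)^2\le v^2$.

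For a unit vector $u$, let $p$ be $\langle u,X\rangle$ or $\langle u,X\rangle^2-1$. Then $\mathbb EY^0p$ equals $\langle b,u\rangle$ or $u^\top Hu$, respectively, and $\|p\|_r\le Cr$ for $r\ge1$. Hölder's inequality and $n^{1/q}=e$ give

$$|\mathbb E(Y^0-Y)p|\le(v^2\ell^{q'-2})^{1/q'}\|p\|_q\le Cvq/\sqrt n,$$

$$\mathbb E|Yp|^k\le(v^2\ell^{kq'-2})^{1/q'}\|p\|_{kq}^k\le k!\,(Cvq)^2(C\ell q)^{k-2}\qquad(k\ge2).$$

By Bernstein's inequality, the average of $nP$ copies of $Yp$ is within $Cvq/\sqrt n$ of its mean, except with probability $2e^{-5P}$. Take a union bound over both choices of $p$ and a $\frac14$-net of the sphere with at most $9^P$ points. With probability at least $1-e^{-P}$, we get $|\hat b-b|\le\Delta$ and $\|\hat H-H\|\le\Delta$.

On this event, any $U$ of dimension at most $j$ orthogonal to the output satisfies

$$|\Pi_Ub|\le\Delta,\qquad\operatorname{tr}\Pi_UH\le j(\lambda_{J+1}+2\Delta).$$

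Repeat the proof of Theorem 2 with these bounds. ∎

## T.4 Convex sets under small shifts

We show that a small adapted shift rarely moves a Brownian endpoint out of a convex set. By (F4), such a shift hardly changes the *probability* of ending in the set. The difficulty is to exclude large flows in and out that cancel. We begin with a fixed shift.

**Lemma 8.** *Let $\nu$ be a nondegenerate Gaussian measure, $K$ a convex set, $d$ a vector and $N>0$. If $\nu(K\pm Nd)\ge\frac12\nu(K)$ for both signs, then*

$$\nu\{x\in K:x+d\notin K\}\le5/N .$$

*Proof:* Put $\alpha=\nu(K)$ and

$$\Psi(t,s)=\nu\{x:x+td\in K,\ x+(t+s)d\in K\}.$$

By (F1), $\Psi$ is log-concave on $\mathbb R^2$. In particular, $\Psi(t,0)\ge\alpha/2$ for $|t|\le N$. Each line meets $K$ in an interval, so for $s\ge0$,

$$\int_{-N}^N\big(\Psi(t,0)-\Psi(t,s)\big)\,dt\le s .$$

Take $s=N\alpha/2$. Then some $|t|\le N$ has $\Psi(t,s)\ge\alpha/4$, and therefore

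$$\Psi(0,s/2)\ge\sqrt{\Psi(t,s)\Psi(-t,0)}\ge\alpha/\sqrt8 .$$

If $s\ge2$, log-concavity gives $\Psi(0,1)\ge\alpha8^{-1/s}$, so $\alpha-\Psi(0,1)\le(2\log8)/N<5/N$. If $s<2$, then already $\alpha<4/N$. ∎

**Lemma 9.** *For every convex $K$ and every $\eta$-shift $h$ with $0<\eta\le\frac12$,*

$$\mathbb Q(X_1\in K,\ X_1+h_1\notin K)\le C\eta\log(1/\eta).$$

*Proof:* Put $\varepsilon=1/80$ and $N=\varepsilon/\eta$. We may assume $N>1$ and $\gamma(K)>\eta$. Write $u_t=u_t^K$. Then $M_t=u_t(X_t)$ is a continuous martingale with $M_1=1_K(X_1)$ almost surely. We cut $h$ into pieces to which Lemma 8 applies, count the pieces, and remove them one at a time.

*Step 1: the stages.* Put $\zeta_0=0$. Suppose that $s=\zeta_{i-1}<1$ and $M_s>\eta$. For $t\in[s,1)$ define

$$Z_t^\theta=u_t\big(X_t+\theta(h_t-h_s)\big)/M_s ,$$

and put $Z_1^0=M_1/M_s$. The function $t\mapsto\mathbb E[|Z_t^0-1|\mid\mathcal F_s]$ is continuous and nondecreasing, and it vanishes at $s$. Let $t^*\le1$ be the last time at which it is at most $\varepsilon$. This time is $\mathcal F_s$-measurable. Stage $i$ ends at

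$$\zeta_i=t^*\wedge\inf\big\{t\in[s,1):|Z_t^\theta-1|\ge\tfrac13\text{ for some }\theta\in\{0,N,-N\}\big\}.$$

Let $\kappa$ be the first $i$ with $\zeta_i=1$ or $M_{\zeta_i}\le\eta$.

By Doob's inequality, $|Z^0-1|$ reaches $\frac13$ by time $t^*$ with conditional probability at most $3\varepsilon$. By (F4), the corresponding probability for each of $Z^{\pm N}$ is at most $3\varepsilon+\varepsilon/2$. Therefore

$$\mathbb Q(\zeta_i=t^*\mid\mathcal F_s)\ge1-10\varepsilon=\tfrac78.\tag{4}$$

*Step 2: counting the stages.* By (4), a stage with $t^*=1$ is the last one with conditional probability at least $\frac78$. The expected number of such stages is thus at most $\frac87$.

Now consider a stage with $t^*<1$, and condition on $\mathcal F_s$. Then $Z=Z_{t^*}^0$ is a log-concave function of a Gaussian vector, with $\mathbb EZ=1$ and $\mathbb E|Z-1|=\varepsilon$. We claim that, with $a=\varepsilon/6$,

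$$\mathbb Q(|\log Z|>a)\ge\tfrac14.\tag{5}$$

The function $S(r)=\mathbb Q(\log Z\ge r)$ is log-concave by (F1). If (5) fails, then $S(-a)\ge\frac34$ and $S(2a)\le\frac14$. Hence $S(r)\le\frac14\,3^{-(r-2a)/(3a)}$ for $r\ge2a$. This gives the contradiction

$$\frac\varepsilon2=\mathbb E(Z-1)_+=\int_0^\infty e^rS(r)\,dr\le e^{2a}-1+\frac{e^{2a}}4\cdot\frac{3a}{\log3-3a}<3a=\frac\varepsilon2 .$$

In every stage, $Z_{\zeta_i}^0\in[\frac23,\frac43]$ has conditional mean $1$. So

$$\mathbb E[\log M_{\zeta_i}-\log M_s\mid\mathcal F_s]=-\mathbb E[Z_{\zeta_i}^0-1-\log Z_{\zeta_i}^0\mid\mathcal F_s]\le0 .$$

When $t^*<1$, (4) and (5) give $|\log Z_{\zeta_i}^0|>a$ with conditional probability at least $\frac18$. The right side is then at most $-c$. Since $\log(2\eta/3)\le\log M_{\zeta_i}\le0$ for all $i\le\kappa$, summing over the stages gives

$$\mathbb E\kappa\le C\log(1/\eta).\tag{6}$$

*Step 3: removing the pieces.* Put $d_i=h_{\zeta_i}-h_{\zeta_{i-1}}$ and $Y_i=X_1+h_1-h_{\zeta_i}$. Then $Y_0=X_1+h_1$ and $Y_{i-1}=Y_i+d_i$.

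The event $\{X_1\in K,\ \zeta_\kappa<1\}$ has probability $\mathbb E[M_{\zeta_\kappa}1_{\zeta_\kappa<1}]\le\eta$.

If instead $\zeta_\kappa=1$, then $Z^0$ and $Z^N$ stay above $\frac23$ throughout the last stage. Letting $t\to1$ shows that $X_1$ and $X_1+Nd_\kappa$ lie in $\overline K$. Almost surely $X_1\notin\partial K$, so $Y_{\kappa-1}=X_1+d_\kappa\in K$. Thus, if $Y_0\notin K$, some $i<\kappa$ has $Y_i\in K$ and $Y_i+d_i\notin K$.

Condition on $\mathcal F_{\zeta_i}$, on the event $\{i<\kappa\}$. Then $d_i$ is fixed. By (F4), the law of $Y_i$ is within $\eta/2$ of the Gaussian measure $\nu$ with mean $X_{\zeta_i}$ and covariance $(1-\zeta_i)I$. Moreover,

$$\frac{\nu(K\mp Nd_i)}{\nu(K)}=\frac{Z_{\zeta_i}^{\pm N}}{Z_{\zeta_i}^0}\ge\frac12 .$$

By Lemma 8, the event $\{Y_i\in K,\ Y_i+d_i\notin K\}$ has conditional probability at most $5/N+\eta/2\le401\eta$. The total probability is at most $\eta+401\eta\,\mathbb E\kappa$, and (6) finishes the proof. ∎

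## T.5 Stability and irrelevant directions

Averaging two optimal drifts to prove the Prékopa–Leindler inequality is an idea of Borell [1]; see also [13]. Eldan and Mikulincer [9] used closeness of such drifts to obtain stability. Lemma 9 converts that closeness into a bound on the symmetric difference.

*Proof of Theorem 6:* Let $\mathbb P=\mathbb Q(\cdot\mid X_1\in K)$, $a_t=\nabla\log u_t^K(X_t)$ and $B_t=X_t-\int_0^ta$. Since $-I/(1-t)\preceq\nabla^2\log u_t^{K'}\preceq0$, the equation

$$Y_t=B_t+\int_0^ta_s'\,ds,\qquad a_s'=\nabla\log u_s^{K'}(Y_s),$$

has a unique solution on $[0,1)$ for every path. By (F5) and uniqueness, under $\mathbb P$ the process $Y$ has the law of Brownian motion conditioned to end in $K'$.

Write $\|a\|^2=\mathbb E_{\mathbb P}\int_0^1|a|^2$. The point $\frac12(X_1+Y_1)$ lies in $\frac12(K+K')$, so its relative entropy is at least $-\log\gamma(\frac12(K+K'))$. By (F5) and the parallelogram law,

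$$\log\frac1{\gamma(\frac12(K+K'))}\le\frac12\Big\|\frac{a+a'}2\Big\|^2=\log\frac1{\sqrt{\gamma(K)\gamma(K')}}-\frac18\|a-a'\|^2 .$$

Thus $\|a-a'\|^2\le8D/\gamma(K')$.

Let $h$ be $\int_0^t(a'-a)$, stopped when $\int_0^t|a'-a|^2$ reaches $\eta^2$. It is an $\eta$-shift. By Markov's inequality, $Y_1=X_1+h_1$ except with $\mathbb P$-probability at most $8D/(\gamma(K')\eta^2)$. Hence

$$\gamma(K'\setminus K)=\gamma(K')\,\mathbb P(Y_1\notin K)\le\frac{\gamma(K')}{\gamma(K)}\,\mathbb Q(X_1\in K,\ X_1+h_1\notin K)+\frac{8D}{\eta^2}.$$

Lemma 9 gives (2).

For equal measures, $D\le\delta$ and $\gamma(K\triangle K')=2\gamma(K'\setminus K)$. Take $\eta=(\delta/\log(e+1/\delta))^{1/3}$. The claim is trivial if this exceeds $\frac12$, and for $\delta=0$ we let $\eta\to0$. ∎

We need one more lemma, about the marginal on the discarded variables.

**Lemma 10.** *Let $\mu$ be a probability measure on $\mathbb R^k$ with log-concave density relative to $\gamma$. Let $m$ be its mean and $\bar\tau=k-\operatorname{tr}\operatorname{Cov}\mu$. Then $\bar\tau\ge0$, and $\mu$ is within $3\sqrt{\bar\tau}+|m|/2$ of $\gamma$ in total variation.*

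*Proof:* Translating $\gamma$ by $m$ moves it by at most $|m|/2$, so assume $m=0$. Take $T$ from (F3) and put $v(z)=z-T(z)$. Then $\mathbb Ev=0$ and $0\preceq\nabla v\preceq I$.

The Gaussian Poincaré inequality gives $\operatorname{tr}\operatorname{Cov}\mu\le\mathbb E\|\nabla T\|_F^2\le\mathbb E\operatorname{tr}\nabla T$. Applying it again,

$$\mathbb E|v|^2\le\mathbb E\|\nabla v\|_F^2\le\mathbb E\operatorname{tr}\nabla v\le\bar\tau .$$

Put $w=\langle z,v\rangle-\operatorname{tr}\nabla v\le\langle z,v\rangle$. Gaussian integration by parts gives $\mathbb Ew^2=\mathbb E|v|^2+\mathbb E\|\nabla v\|_F^2\le2\bar\tau$. By (F3), the total variation distance is

$$\mathbb E\Big(1-\det(I-\nabla v)\,e^{\langle z,v\rangle-|v|^2/2}\Big)_+\le\mathbb E\operatorname{tr}\nabla v+\mathbb E|w|+\tfrac12\mathbb E|v|^2\le\tfrac32\bar\tau+\sqrt{2\bar\tau}.$$

This proves the claim for $\bar\tau\le1$, and otherwise it is trivial. ∎

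*Proof of Theorem 5:* For $z\in U$, let $K_z=\{y\in U^\perp:y+z\in K\}$ and $\phi(z)=\gamma(K_z)$. By (F1), $\psi=-\log\phi$ is convex. Put $\alpha=\gamma(K)$ and $k=\dim U$. Let $\mu=\phi\gamma/\alpha$ on $U$, with mean $m$. From the definitions,

$$m=\Pi_Ub/\alpha,\qquad\tau=\alpha(k-\operatorname{tr}\operatorname{Cov}\mu).$$

Let $Z,Z'$ be independent standard Gaussian vectors in $U$. By Lemma 10, $\tau\ge0$ and

$$\mathbb E|\phi(Z)-\phi(Z')|\le2\,\mathbb E|\phi(Z)-\alpha|\le12\sqrt\tau+2|\Pi_Ub|.\tag{7}$$

Next we bound the Brunn–Minkowski deficit of two random fibers. Take $g\in\partial\psi(m)$ and put

$$R(z)=\psi(z)-\psi(m)-\langle g,z-m\rangle\ge0 .$$

Let $G(s)=\mathbb E\phi(m+s(Z-m))$. Differentiating the Gaussian density gives

$$G'(1)=\mathbb E\big[\phi(Z)(\langle Z,Z-m\rangle-k)\big]=-\tau .$$

For $0<s<1$ and $\phi(z)>0$, log-concavity gives

$$\phi(m+s(z-m))\ge\phi(z)\big(1+(1-s)(\psi(z)-\psi(m))\big).$$

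Take expectations and let $s\to1$. The linear part of $R$ has $\mu$-mean zero, so

$$\mathbb E[\phi(Z)R(Z)]\le\tau,\tag{8}$$

where $\phi R=0$ wherever $\phi=0$.

Let $\phi(z),\phi(z')>0$. By convexity, $\frac12(K_z+K_{z'})\subset K_{(z+z')/2}$. So the quantity $D$ of Theorem 6 for these two fibers satisfies

$$D\le\min\{\phi(z),\phi(z')\}\Big[\frac{R(z)+R(z')}2-R\Big(\frac{z+z'}2\Big)\Big]\le\frac{\phi(z)R(z)+\phi(z')R(z')}2 .$$

If $\phi(z')\le\phi(z)$, then $\gamma(K_z\triangle K_{z'})=2\gamma(K_{z'}\setminus K_z)+\phi(z)-\phi(z')$, and the first term vanishes when $\phi(z')=0$. Combining (2), (7) and (8),

$$\mathbb E\,\gamma(K_Z\triangle K_{Z'})\le C\eta\log(1/\eta)+16\tau/\eta^2+12\sqrt\tau+2|\Pi_Ub| .$$

Choosing $\eta$ as in the proof of Theorem 6 bounds the left side by $C\vartheta(\tau)+2|\Pi_Ub|$.

Finally, for $y\in U^\perp$ put $p(y)=\mathbb P(y+Z\in K)$, and let $L=\{y+z:p(y)\ge\frac12,\ z\in U\}$. This set is convex by (F1), is invariant under $U$, and is symmetric when $K$ is. It satisfies

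$$\gamma(K\triangle L)=\mathbb E\min\{p,1-p\}\le2\,\mathbb E\,p(1-p)=\mathbb E\,\gamma(K_Z\triangle K_{Z'}).\qquad∎$$
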